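# VaR at All Levels: A Sharp Tail Criterion for Co-monotonicity of Two-Sided Risks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Requiring Value-at-Risk (VaR) to be sub-additive, or super-additive, at every level often leaves co-monotonicity as the only possible dependence. We determine how far this phenomenon extends. Let $G_1\ge G_2$ be the two largest marginal survival functions, and put
$$\kappa^+=\liminf_{t\to\infty}\int_0^t\min\{G_1(t),G_2(x)\}\,dx .$$
For arbitrary real-valued risks, $\kappa^+=0$ makes super-additivity equivalent to co-monotonicity. The analogue $\kappa^-=0$ for the lower tails does the same for sub-additivity. These are the weakest such conditions among those inherited by lighter tails. If each non-integrable upper tail has a density satisfying two power-type bounds, the criterion is exact for the given margins: a non-co-monotonic super-additive coupling exists if and only if $\kappa^+>0$, and the largest total diversification penalty is comparable to $\kappa^+$. An example shows that some regularity is needed for this. For positive $C^1$ densities on the line that satisfy the bounds in both tails, a non-co-monotonic VaR additive coupling exists if and only if $\kappa^+$ and $\kappa^-$ are both positive.

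*Key words and phrases:* Value-at-Risk; sub-additivity; super-additivity; co-monotonicity; two-sided risks; infinite-mean risks.

## 1 Introduction

### 1.1 Motivation and related literature

Pooling risks may lower VaR at one confidence level and raise it at another. If the effect has the same sign at all levels, the dependence is severely restricted.

For integrable risks, Cheung (2010) showed that a sum with the co-monotonic law can only come from a co-monotonic vector. Imamura and Kato (2026) reached the same conclusion from VaR sub-additivity alone. The impossibility theorem of Mohammed (2025, Theorem 2.4) replaces integrability by boundedness from below. Chen, Lin and Wang (2026, Proposition 1 and Remark 2) need only integrable lower tails for sub-additivity, and integrable upper tails for super-additivity. For non-negative risks, Mohammed (2025, Theorem 3.28) also shows that super-additivity forces co-monotonicity in two further cases: when at most one mean is infinite, and when one tail is $O(1/t)$ and the others are $o(1/t)$.

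Very heavy tails, on the other hand, allow super-additivity without co-monotonicity. See Ibragimov (2009), Chen, Embrechts and Wang (2025), Arab et al. (2025), Müller (2025), Vincent (2025), Chen and Shneer (2026), and Chen, Lin and Wang (2026). Mohammed (2025, Theorem 3.9) obtains it from a condition on the joint law together with a condition on the margins, simplex dominance. These results constrain the shape of the whole marginal distributions, and they leave a gap to the impossibility results. Mohammed lists the two-sided case and a characterization of super-additivity as open problems.

We ask which margins leave room for any dependence other than co-monotonicity.

### 1.2 Contributions

The answer is expressed through the numbers $\kappa^\pm$ of Definition 1.1, and has four parts.

First, we prove an impossibility theorem for arbitrary real-valued risks (Theorem 2.2). Sub-additivity forces co-monotonicity when $\kappa^-=0$, and super-additivity does so when $\kappa^+=0$. This contains all the impossibility results above. It also covers portfolios in which every tail is non-integrable.

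Second, the condition is optimal (Theorem 3.1). Whenever $\kappa^+>0$, some vector with lighter upper tails is super-additive and not additive. No regularity is assumed.

Third, if the non-integrable upper tails are regular (Definition 3.2), the margins need not be changed (Theorem 3.3). Then $\kappa^+>0$ is necessary and sufficient for a non-co-monotonic super-additive coupling to exist. For this question it replaces both the sufficient condition of simplex dominance and the necessary conditions of Mohammed's Theorem 3.28. Moreover, $\kappa^+$ gives the largest total diversification penalty up to constant factors.

Fourth, for smooth margins with two regular tails we characterize when VaR can be additive without co-monotonicity (Theorem 4.2). Table 1 shows the resulting classification.

| | $\kappa^+=0$ | $\kappa^+>0$ |
|---|---|---|
| $\kappa^-=0$ | none | super-additive only |
| $\kappa^->0$ | sub-additive only | sub-additive, super-additive, additive |

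*Table 1: Which non-co-monotonic couplings exist. The exclusions hold for all margins. The existence statements hold for the margins of Theorem 4.2.*

Our existence theorems construct the dependence. They do not decide whether a prescribed joint law is super-additive.

Several tools are borrowed. Truncation as a substitute for missing means goes back to Simons (1977); see also Puccetti et al. (2019). Reading co-monotonicity off an equality case of convexity is the idea behind Cheung (2010) and Wang and Zitikis (2021). We also use mutual exclusivity (Dhaene and Denuit, 1999), coordinate exchanges (Tchen, 1980) and systematic sampling (Madow, 1949).

### 1.3 Setting, notation and preliminaries

Let $\mathbf X=(X_1,\dots,X_n)$, $n\ge2$, be a real random vector on an atomless probability space, and let $S=\sum_iX_i$. Constant components are allowed. We write $F_i$ and $\bar F_i=1-F_i$ for the marginal distribution and survival functions. A *coupling* is any vector with these margins. The left and right quantiles are $\mathrm{VaR}_p$ and $\mathrm{VaR}^+_p$.

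The vector is *super-additive*, *sub-additive* or *additive* if
$$\Delta(p)=\mathrm{VaR}_p[S]-\sum_i\mathrm{VaR}_p[X_i]$$
is respectively $\ge0$, $\le0$ or $=0$ for all $p\in(0,1)$. With $U$ uniform on $(0,1)$, let $Y_i=\mathrm{VaR}_U[X_i]$ be the co-monotonic coupling, and let $S^c=\sum_iY_i$.

We use the following standard facts (Dhaene et al., 2002; Mohammed, 2025, Section 1.3).

- Co-monotonic vectors are additive. Hence $\mathbf X$ is super-additive if and only if $\bar F_S\ge\bar F_{S^c}$.
- $\mathbf X$ is sub-additive if and only if $-\mathbf X$ is super-additive.
- A vector is co-monotonic if and only if all its pairs are.

The *total penalty* of a super-additive vector is
$$\Pi(\mathbf X)=\int_0^1\Delta(p)\,dp=\int_{\mathbb R}(\bar F_S-\bar F_{S^c})(x)\,dx\in[0,\infty].$$

**Definition 1.1.** Let $G_1(x)\ge G_2(x)$ be the two largest of $\bar F_1(x),\dots,\bar F_n(x)$, counted with multiplicity. Put
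$$R(t)=\int_0^t\min\{G_1(t),G_2(x)\}\,dx,\qquad \kappa^+=\liminf_{t\to\infty}R(t).$$
Let $\kappa^-$ be the same quantity for $-\mathbf X$.

Clearly $tG_2(t)\le R(t)\le tG_1(t)$. For identical margins this gives $\kappa^+=\liminf t\bar F_1(t)$. Let $A\ge B$ be the two largest of $Y_1^+,\dots,Y_n^+$. The events $\{Y_i>x\}=\{U>F_i(x)\}$ are nested, so
$$R(t)=\mathbb E\big[(B\wedge t)\mathbf 1_{\{A>t\}}\big].\tag{1.1}$$

**Lemma 1.2.** *Let $I=\{i:\mathbb E[X_i^+]=\infty\}$. If $|I|\le1$, then $\kappa^+=0$. Otherwise $\kappa^+$ is unchanged when the margins outside $I$ are deleted.*

*Proof.* Let $R_I$ correspond to the margins in $I$, with $R_I=0$ if $|I|\le1$. The variable $N=\sum_{i\notin I}Y_i^+$ is integrable. At each outcome, either $A$ and $B$ are attained at two indices in $I$, or $B\le N$. By (1.1),
$$R_I(t)\le R(t)\le R_I(t)+\mathbb E[N\mathbf 1_{\{A>t\}}],$$
and the last term tends to zero. ∎

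Section 2 contains the impossibility theorem and Section 3 its two converses. Section 4 combines the two tails, and Section 5 concludes. The main construction is carried out in the Appendix.

## 2 VaR sub-additivity and the impossibility theorem

It is convenient to argue with upper tails and then reflect. The following estimate controls both the penalty and the departure from co-monotonicity.

**Lemma 2.1.** *Let $\mathbf X$ be super-additive and $p\in(0,1)$. Let $\mathrm{VaR}_p[X_i]\le c_i\le\mathrm{VaR}_p^+[X_i]$ for all $i$, and put $c_+=\sum_ic_i$. Then*
$$\int_{c_+}^\infty(\bar F_S-\bar F_{S^c})(x)\,dx+\mathbb E\Big[\sum_i(X_i-c_i)^+-(S-c_+)^+\Big]\le n(n-1)\kappa^+.\tag{2.1}$$

*Proof.* For $t>0$, consider the bounded non-negative function
$$H_t(\mathbf y)=\sum_i(y_i^+\wedge t)-\Big(\sum_iy_i\Big)^+\wedge t .$$
Since $\mathbf X$ and $\mathbf Y$ have the same margins,
$$\int_{c_+}^{c_++t}(\bar F_S-\bar F_{S^c})(x)\,dx+\mathbb E H_t(\mathbf X-\mathbf c)=\mathbb E H_t(\mathbf Y-\mathbf c).\tag{2.2}$$

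On $\{U\le p\}$ all coordinates of $\mathbf Y-\mathbf c$ are non-positive, so $H_t$ vanishes. On $\{U>p\}$ they are all non-negative. For $\mathbf y\ge0$ with largest coordinates $y_{[1]}\ge y_{[2]}$, we have $H_t(\mathbf y)=0$ if $\sum_iy_i\le t$. Otherwise $y_{[1]}>t/n$ and $H_t(\mathbf y)\le(n-1)(y_{[2]}\wedge t)$.

Take $d=\max_i|c_i|$ and $t=n(r+d)$ with $r>0$. Then
$$H_t(\mathbf Y-\mathbf c)\le n(n-1)\big((B\wedge r)+d\big)\mathbf 1_{\{A>r\}}.$$
The right side of (2.2) is therefore at most $n(n-1)(R(r)+dG_1(r))$. Let $r\to\infty$ along a sequence with $R(r)\to\kappa^+$. Both integrands on the left of (2.2) are non-negative, so Fatou's lemma gives (2.1). ∎

**Theorem 2.2.** *Let $\mathbf X$ be any real random vector.*

*(i) If $\kappa^-=0$, then sub-additivity, additivity and co-monotonicity of $\mathbf X$ are equivalent.*

*(ii) If $\kappa^+=0$, then super-additivity, additivity and co-monotonicity of $\mathbf X$ are equivalent.*

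*(iii) If $\mathbf X$ is super-additive, then $\Pi(\mathbf X)\le n(n-1)\kappa^+$.*

*Proof.* For (iii), take $c_i=\mathrm{VaR}_p[X_i]$ in (2.1) and let $p\downarrow0$. Then $c_+$ decreases to the lower endpoint of $S^c$, below which $\bar F_S=\bar F_{S^c}=1$.

For (ii), only the implication from super-additivity to co-monotonicity needs proof. The expectation in (2.1) vanishes. Hence, almost surely, no two of the numbers $X_l-c_l$ have strictly opposite signs.

Fix $i\ne j$ and continuity points $x$ of $F_i$ and $y$ of $F_j$, with $p:=F_i(x)\le F_j(y)$. If $0<p<1$, we may take $c_i=x$ and $c_l=\mathrm{VaR}_p[X_l]$ for $l\neq i$. Since $c_j\le y$, we get $\mathbb P(X_i\le x,X_j>y)=0$. This is also true when $p\in\{0,1\}$. By symmetry,
$$\mathbb P(X_i\le x,X_j\le y)=\min\{F_i(x),F_j(y)\}$$
at all pairs of continuity points, and hence everywhere. So every pair is co-monotonic.

Part (i) is (ii) applied to $-\mathbf X$. ∎

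The earlier results are special cases.

**Corollary 2.3.** *Super-additivity forces co-monotonicity under each of the following conditions:*

*(a) at most one $X_i^+$ has infinite mean;*

*(b) one upper tail is $O(1/t)$ and all the others are $o(1/t)$;*

*(c) $\liminf_{t\to\infty}t\max_i\bar F_i(t)=0$.*

*The same holds for sub-additivity with lower tails in place of upper tails.*

*Proof.* In each case $\kappa^+=0$. For (a) use Lemma 1.2, and for (c) use $R(t)\le tG_1(t)$. For (b), use $R(t)\le\eta tG_1(t)+tG_2(\eta t)$, letting $t\to\infty$ and then $\eta\downarrow0$. ∎

The theorem also applies when (a), (b) and (c) all fail.

**Example 2.4.** Let $n=2$, $0<\alpha<1$ and $0\le\beta\le1$. Suppose that for large $x$,
$$\bar F_1(x)=x^{-\alpha},\qquad \bar F_2(x)=\frac1{x\log x\,(\log\log x)^\beta}.$$
Both upper tails are non-integrable, and $t\bar F_1(t)\to\infty$. Define $x_t$ by $\bar F_2(x_t)=t^{-\alpha}$. Then $\log x_t\sim\alpha\log t$, and
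$$R(t)=x_t\bar F_2(x_t)+\int_{x_t}^t\bar F_2(x)\,dx\sim\frac{\log(1/\alpha)}{(\log\log t)^\beta}.$$
For $\beta>0$, only the co-monotonic coupling is super-additive, whatever the lower tails are. Thus the necessary conditions of Mohammed (2025, Theorem 3.28) are not sufficient, even for smooth tails.

## 3 VaR super-additivity

### 3.1 Optimality of the tail condition

Like the earlier hypotheses, the condition $\kappa^+=0$ survives when the upper tails are made lighter. The next theorem shows that it is the weakest sufficient condition with this property.

**Theorem 3.1.** *For arbitrary margins $F_1,\dots,F_n$, the following are equivalent:*

*(i) $\kappa^+>0$;*

*(ii) there is a non-negative vector $\mathbf Z$ that is super-additive, is not additive, and satisfies $\mathbb P(Z_i>x)\le\bar F_i(x)$ for all $i$ and all $x\ge0$.*

*Proof.* Since $R$ is monotone in the tails, Theorem 2.2 shows that (ii) implies (i).

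Assume (i). Then $\int_0^\infty G_2=\infty$, since otherwise $R(t)\to0$ by dominated convergence. In particular $G_2>0$. As $R(t)\ge tG_2(t)$, the number $\delta=\inf_{t\ge1}R(t)$ lies in $(0,1]$. Put $C_0=5/\delta$.

*Step 1: a dyadic partition.* For $j\ge0$, let $\sigma_j$ be the largest integer power of two not exceeding $\min\{2^{-j},C_0G_2(2^{j-1})\}$. Define $\sigma=\sigma_0$ on $[0,1)$, and $\sigma=\sigma_j$ on $[2^{j-1},2^j)$ for $j\ge1$. This function decreases to zero, and its integral is infinite because $\sum_j2^jG_2(2^{j-1})=\infty$. Define $t_j$ by
$$\int_0^{t_j}\min\{\sigma(x),\sigma_j\}\,dx=1.\tag{3.1}$$

The $t_j$ are non-decreasing and $t_j\ge2^j$. Moreover, $t_j$ is a multiple of $2^j$. Indeed, if $2^{k-1}<t_j\le2^k$ with $k>j$, then
$$(t_j-2^{k-1})\sigma_k=1-2^j\sigma_j-\sum_{j<l<k}2^{l-1}\sigma_l,$$
and each term on the right is an integer multiple of $2^j\sigma_k$.

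Cut each $[t_j,t_{j+1})$ into intervals of length $2^j$. List them all from left to right as $[a_m,a_m+b_m)$, $m\ge0$. Then $b_m$ is non-decreasing and divides $a_m$, so no interval has a power of two in its interior. Hence $\sigma$ takes a constant value $w_m$ on the $m$th interval.

Subtracting (3.1) for consecutive indices gives $\int_{t_j}^{t_{j+1}}\sigma=2^j(\sigma_j-\sigma_{j+1})$. So the weights $w_m$ with $b_m=2^j$ add up to $\sigma_j-\sigma_{j+1}$, and
$$\sum_mw_m\mathbf 1_{\{b_m>x\}}=\sigma(x),\qquad x\ge0.\tag{3.2}$$

*Step 2: bounds on the weights.* Put $M_m=\sum_{l\ge m}w_l$. We claim that
$$M_m\le C_0G_2(b_m/2),\qquad M_m\le C_0G_1(a_m).\tag{3.3}$$
Let $b_m=2^j$. Then $M_m=\sigma_{j+1}+2^{-j}\int_{a_m}^{t_{j+1}}\sigma$ lies in $(\sigma_{j+1},\sigma_j]$, which gives the first bound. Also,
$$\int_0^{a_m}\min\{\sigma,M_m\}=2^jM_m+\int_{2^j}^{a_m}\sigma=2^j\sigma_{j+1}+\int_{2^j}^{t_{j+1}}\sigma=1 .$$

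Suppose that $v:=C_0G_1(a_m)<M_m$. Then $v<1$ and $Q:=\int_0^{a_m}\min\{\sigma,v\}<1$. For $1\le2^k\le a_m$ we have
$$\min\{C_0G_2(2^k),v\}\le2\min\{\sigma_k,v\}.$$
If $\sigma_k<2^{-k}$, this follows from the definition of $\sigma_k$. If $\sigma_k=2^{-k}$, then $v<\sigma_k$, since otherwise $Q\ge1$. Therefore
$$5\le C_0R(a_m)\le v+\sum_{1\le2^k\le a_m}2^k\min\{C_0G_2(2^k),v\}\le v+4Q<5.$$
This contradiction proves (3.3).

*Step 3: an increasing sequence in $\mathbb R^n$.* For each $k\ge0$, choose an index $i(k)$ maximizing $\bar F_i(2^k)$. Put $i_m=i(k)$ when $2^k\le a_m<2^{k+1}$.

We first show that $i_m\ne i_{m-1}$ implies $b_m=a_m$. In that case $a_m=2^k$ and $i(k)\ne i(k-1)$ for some $k\geq1$, so
$$G_2(2^{k-1})\ge G_1(2^k)\ge\delta2^{-k}.$$
Hence $\sigma_k=2^{-k}$ and $t_k=2^k$, which gives $b_m=a_m$.

Start from $\mathbf z^{-1}=\mathbf 0$, and obtain $\mathbf z^m$ from $\mathbf z^{m-1}$ in two moves.

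1. Raise coordinate $i_m$ to $a_m$.
2. Choose $i\ne i_m$ with $\bar F_i(b_m/2)\ge G_2(b_m/2)$. Raise coordinate $i$ until the coordinates other than $i_m$ add up to $b_m$.

Both moves are possible. For $m\ge1$, the coordinates of $\mathbf z^{m-1}$ add up to $a_m$. Those other than $i_m$ add up to $b_{m-1}\le b_m$ if $i_m=i_{m-1}$, and to at most $a_m=b_m$ otherwise.

By (3.3), $M_m\le C_0\bar F_i(z_i^m/2)$ whenever coordinate $i$ is raised at step $m$. Applying this at the first $m$ with $z_i^m>2x$ gives
$$\sum_mw_m\mathbf 1_{\{z_i^m>2x\}}\le C_0\bar F_i(x),\qquad x\ge0.\tag{3.4}$$

*Step 4: the vector.* Let $\varepsilon=1/C_0\le1/5$, and let $\mathbf e_i$ be the unit vectors. Let $\mathbf Z'$ put mass $\varepsilon w_m$ at each of $a_m\mathbf e_{i_m}$ and $\mathbf z^m-a_m\mathbf e_{i_m}$, and its remaining mass at $\mathbf 0$. The co-monotonic vector with the same margins puts mass $\varepsilon w_m$ at $\mathbf z^m$ and the rest at $\mathbf 0$. By (3.2), the survival functions of the two sums differ at $x\ge0$ by
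$$\varepsilon\sum_mw_m\big(\mathbf 1_{\{b_m>x\}}-\mathbf 1_{\{a_m\le x<a_m+b_m\}}\big)=\varepsilon\sigma(x)\mathbf 1_{\{x<t_0\}}.$$
So $\mathbf Z'$ is super-additive and not additive. By (3.4), $\mathbf Z=\mathbf Z'/2$ satisfies (ii). ∎

### 3.2 An exact criterion for prescribed margins

To keep the margins fixed, we need some control of their densities.

**Definition 3.2.** The upper tail of $F$ is *$K$-regular* if, for all large $x$, $F$ has a positive $C^1$ density $f$ with
$$\bar F(x)\le Kxf(x),\qquad x|f'(x)|\le Kf(x).$$
It is *regular* if this holds for some $K$. Regular lower tails are defined by reflection.

Regularity holds whenever $xf'(x)/f(x)$ has a limit in $(-\infty,-1)$. This includes the Pareto, Fréchet, Burr, Lévy, inverse gamma and Student laws, and the tails in Example 2.4.

**Theorem 3.3.** *Suppose that each margin with $\mathbb E[X_i^+]=\infty$ has a $K$-regular upper tail. The other margins are arbitrary.*

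*(i) A non-co-monotonic super-additive coupling exists if and only if $\kappa^+>0$.*

*(ii) There is $c>0$, depending only on $n$ and $K$, such that*
$$c\,\kappa^+\le\sup\{\Pi(\mathbf X):\mathbf X\text{ is a super-additive coupling}\}\le n(n-1)\kappa^+ .$$

*(iii) Suppose also that each margin with $\mathbb E[X_i^+]=\infty$ is carried by an open half-line or by $\mathbb R$, and has a positive $C^1$ density there. If $\kappa^+>0$, then some coupling has $\Delta(p)>0$ for every $p\in(0,1)$.*

The proof modifies the law $\gamma$ of $\mathbf Y$. We record a modification by its effect on the sum.

**Definition 3.4.** A $C^1$ function $\Lambda$ on $\mathbb R$ is a *profile with cost* $\rho:\mathbb R\to[0,\infty)$ if there are finite measures $\mu,\mu'$ on $\mathbb R^n$, with the same one-dimensional margins, such that
$$\mu(d\mathbf x)=\rho\Big(\sum_ix_i\Big)\gamma(d\mathbf x),\qquad \Lambda'(t)=(\mu'-\mu)\Big\{\mathbf x:\sum_ix_i>t\Big\}\quad(t\in\mathbb R).$$

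Profiles and their costs can be multiplied by non-negative constants and added. Locally finite infinite sums are allowed when the total cost is bounded. If $\rho\le1/\varepsilon$, then $\gamma+\varepsilon(\mu'-\mu)$ is the law of a coupling, and
$$\bar F_S-\bar F_{S^c}=\varepsilon\Lambda'.\tag{3.5}$$
We therefore look for a non-decreasing profile with bounded cost.

Put $\psi_i(s)=\mathrm{VaR}_{F_{S^c}(s)}[X_i]$. Call a compact interval $J$ *smooth* if, on a neighbourhood of $J$, the sum $S^c$ has a positive continuous density $h$ and all $\psi_i$ are $C^2$ with positive derivatives. On $\{S^c\in J\}$ we then have $\mathbf Y=\boldsymbol\psi(S^c)$ almost surely.

The *split at index $i$* is the pair $a=\psi_i$, $b=\sum_{l\ne i}\psi_l$. On a smooth interval it satisfies $a(s)+b(s)=s$.

**Lemma 3.5.** *Let $J$ be smooth and let $(a,b)$ be a split. Let $\omega\ge0$ be a $C^2$ function on $\mathbb R$ that vanishes outside $J$, and suppose that on $J$*
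$$|\omega'|\le a'b'/2,\qquad \omega\,(|\omega''|+|b''|)\le a'b'/4.$$
*Then $\omega^3$ is a profile with cost $6\omega a'b'/h$, and $\mu'$ can be chosen singular to $\gamma$.*

*In particular, $\phi^3$ is a profile with bounded cost for every $C^2$ function $\phi\ge0$ that vanishes outside $J$.*

*Proof.* In the plane, use the coordinates $s=x+y$ and $z=y-b(s)$, so that $dx\,dy=ds\,dz$. Define
$$\Gamma(x,y)=\big((\omega(s)-|z|)^+\big)^2$$
for $s\in J$, and $\Gamma=0$ otherwise. This function is Lipschitz and has compact support. We compute its distributional mixed derivative.

On the side $\pm z>0$, put $\zeta=\omega\mp z$. There
$$\partial_x\partial_y\Gamma=2\,\mathbf 1_{\{\zeta>0\}}\big[-(b'\pm\omega')(a'\mp\omega')+\zeta(\omega''\pm b'')\big].$$
This is non-positive, because $|\omega'|\le\min\{a',b'\}/2$ and $\zeta\le\omega$.

Across $z=0$, the derivative $\partial_y\Gamma$ jumps by $-4\omega a'$, and $\partial_xz=-b'$. Hence $\partial_x\partial_y\Gamma=\mu_0-\mu_0'$, where $\mu_0$ is the measure $4\omega a'b'\,ds$ on the curve $(a(s),b(s))$, and $\mu_0'\ge0$ is absolutely continuous.

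Since $\Gamma$ has compact support, $\mu_0$ and $\mu'_0$ have the same margins. In particular, both are carried by $a(J)\times b(J)$. Integration by parts gives
$$\int(x+y-t)^+\,d(\mu_0-\mu_0')=\int\Gamma(t-y,y)\,dy=\tfrac23\,\omega(t)^3.$$

Now map $(x,y)$ to the vector with $i$th coordinate $x$ and other coordinates $\psi_l(b^{-1}(y))$. This map preserves the sum. Each new coordinate depends on only one of $x$ and $y$, so it also preserves equality of margins. The images of $\frac32\mu_0$ and $\frac32\mu_0'$ are the required $\mu$ and $\mu'$. The second gives no mass to the curve $\boldsymbol\psi(J)$, so it is singular to $\gamma$.

For the last assertion, take $\omega=\varepsilon\phi$ with $\varepsilon$ small and rescale. ∎

Lemma 3.5 produces profiles that return to zero. The hypothesis $\kappa^+>0$ is what allows a profile to stay positive all the way to infinity.

**Proposition 3.6.** *Suppose that all $n$ upper tails are $K$-regular. Let $0<\kappa<\kappa^+$ and $t_0\in\mathbb R$. There is a smooth non-decreasing profile $\Lambda$ such that:*

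- *its cost is at most $C/\kappa$, where $C$ depends only on $n$ and $K$;*
- *$\Lambda=0$ on $(-\infty,t_0]$, and $\Lambda(t)=1$ for large $t$;*
- *$1-\Lambda$ is a finite sum of cubes of non-negative smooth functions.*

The proof is in the Appendix. There and below, $\chi$ is the smooth step
$$\chi(t)=\frac{e(t-\frac12)}{e(t-\frac12)+e(1-t)},\qquad e(x)=\begin{cases}\exp(-1/x),&x>0,\\0,&x\le0.\end{cases}$$
It rises from $0$ to $1$ on $[\frac12,1]$, with positive derivative in the interior. Both $\chi^{1/3}$ and $(1-\chi)^{1/3}$ are smooth.

*Proof of Theorem 3.3.* Theorem 2.2 gives necessity in (i) and the upper bound in (ii). So assume $\kappa^+>0$.

By Lemma 1.2, the margins in $I=\{i:\mathbb E[X_i^+]=\infty\}$ have the same $\kappa^+$, and it is enough to couple them. Indeed, if their sum is $S_I$, choose a uniform $U'$ with $S_I=\mathrm{VaR}_{U'}[S_I]$ almost surely (Rüschendorf, 2013). Define the other components as their quantiles at $U'$. Co-monotonic additivity shows that $\Delta$ is unchanged. We may thus assume that $I=\{1,\dots,n\}$.

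Proposition 3.6 and (3.5), with $\varepsilon=\kappa/C$, give a super-additive coupling with $\Pi=\kappa/C$. It is not additive, hence not co-monotonic. Letting $\kappa\uparrow\kappa^+$ proves (i) and (ii).

For (iii), let $s_*\ge-\infty$ be the lower endpoint of $S^c$. Every compact subinterval $J$ of $(s_*,\infty)$ is now smooth. Let $\theta$ be $\chi$ with its argument rescaled affinely so that it rises on $J$. Take $\Lambda$ from Proposition 3.6 with $t_0=\max J$. Then
$$\theta=\Lambda+\theta(1-\Lambda).$$
The last term is a finite sum of cubes of non-negative smooth functions with compact support in $(s_*,\infty)$. By Lemma 3.5, $\theta$ is a profile with bounded cost. So some super-additive coupling has $\bar F_S>\bar F_{S^c}$ in the interior of $J$.

Mix the laws obtained for countably many $J$ whose interiors cover $(s_*,\infty)$. The resulting coupling satisfies $F_S(\mathrm{VaR}_p[S^c])<p$ for every $p$. By right-continuity, $\Delta(p)>0$. ∎

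### 3.3 The reach of the criterion

**Remark 3.7.** For continuous non-negative margins with lower endpoint zero, simplex dominance makes the independent coupling super-additive (Mohammed, 2025, Theorem 3.9). By Theorem 2.2 it therefore implies $\kappa^+>0$.

The converse fails. In Example 2.4 with $\beta=0$ we have $\kappa^+=\log(1/\alpha)$, so Theorem 3.3 gives a non-co-monotonic super-additive coupling for every $\alpha<1$. Simplex dominance is excluded there, because $t\bar F_2(t)\to0$ (Mohammed, 2025, Proposition 3.29). Within that family, such a coupling exists exactly when $\beta=0$.

Regularity cannot simply be deleted from Theorem 3.3.

**Example 3.8.** Let $X_1$ and $X_2$ take values in $\{4^k:k\ge0\}$, with $\mathbb P(X_i\ge4^k)=3^{-k}$. Then $\kappa^+=\infty$. Put
$$d_k=\mathbb P(X_1\ge4^k>X_2)=\mathbb P(X_2\ge4^k>X_1).$$
If $S\ge2\cdot4^k$ and one component is below $4^k$, the other is at least $4^{k+1}$. Super-additivity therefore gives
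$$3^{-k}\le\mathbb P(S\ge2\cdot4^k)\le3^{-k}-d_k+2d_{k+1}.$$
Thus $d_k\le2^md_{k+m}\le2^m3^{-k-m}$ for all $m$. Hence every $d_k$ vanishes, and $X_1=X_2$ almost surely.

These tails are within constant factors of a Pareto tail of index $\log3/\log4<1$, for which Theorem 3.3 gives the opposite answer. So no criterion based only on the order of magnitude of the tails is exact for all margins. Müller (2026) found a different obstruction for discrete laws, which concerns super-additivity under all portfolio weights.

## 4 Risks with two heavy tails

Reflection gives the converses of Theorem 2.2(i).

**Corollary 4.1.** *For arbitrary margins, $\kappa^->0$ if and only if some non-positive vector $\mathbf Z$ is sub-additive, is not additive, and satisfies $\mathbb P(Z_i<-x)\le\mathbb P(X_i<-x)$ for all $i$ and $x\ge0$.*

*If every non-integrable lower tail is regular, then $\kappa^->0$ if and only if the given margins have a non-co-monotonic sub-additive coupling.*

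*Proof.* Apply Theorems 3.1 and 3.3 to $-\mathbf X$. ∎

Independent Cauchy variables are additive without being co-monotonic (Mohammed, 2025, Remark 2.5). For smooth margins with regular tails, we can say exactly when some coupling behaves in this way.

**Theorem 4.2.** *Suppose that every margin has a positive $C^1$ density on $\mathbb R$ and that both of its tails are regular. Then a non-co-monotonic additive coupling exists if and only if $\kappa^+>0$ and $\kappa^->0$.*

*Proof.* Necessity follows from Theorem 2.2.

For sufficiency, Proposition 3.6 gives a profile $\Lambda_+$ with bounded cost that vanishes on $(-\infty,1]$. Applied to the reflected margins, it gives another such function $\Lambda$. Reflecting the two measures of Definition 3.4 shows that $\Lambda_-(t)=\Lambda(-t)$ is a profile with bounded cost for the original margins. Since $\Lambda_+\Lambda_-=0$,
$$1=\Lambda_++\Lambda_-+(1-\Lambda_+)(1-\Lambda_-).$$
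The product is non-zero, and it is a finite sum of cubes of non-negative smooth functions with compact support. All compact intervals are smooth, so Lemma 3.5 applies to each cube.

Hence the constant $1$ is a profile with bounded cost, and its measure $\mu'$ has a non-zero part singular to $\gamma$. By (3.5), the resulting coupling has $\bar F_S=\bar F_{S^c}$. Its law dominates $\varepsilon\mu'$, so it differs from $\gamma$. ∎

Together with Theorem 3.3 and Corollary 4.1, this proves Table 1.

## 5 Conclusions

One number for each tail governs whether a VaR inequality at all levels can hold without co-monotonicity. When that number vanishes, co-monotonicity is forced for arbitrary real-valued risks. When it is positive, the conclusion fails for suitable lighter margins. It also fails for the given margins if their non-integrable tails on that side are regular.

Two questions are left open. Theorem 3.3 does not cover slowly varying or irregular non-integrable tails, and Example 3.8 shows that an exact criterion for all margins must use finer information. We also do not determine the largest total penalty beyond constant factors.

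## Appendix A: Proof of Proposition 3.6

The constants implicit in $\lesssim$ and $\asymp$ depend only on $n$ and $K$. All scales are taken sufficiently large; the threshold may depend on the margins.

The plan is to build profiles that equal one between two distant scales, join them in a random chain, and fill the remaining gaps using Lemma 3.5.

*Step 1: estimates for the co-monotonic coupling.* Let $f_i$ be the density of $F_i$ in the upper tail. Regularity gives $f_i(y)\ge2^{-K}f_i(x)$ for $x\le y\le2x$. Hence $xf_i(x)\asymp\bar F_i(x)$. For small $v$, the inverse $g_i$ of $\bar F_i$ therefore satisfies
$$-g_i'(v)\asymp g_i(v)/v,\qquad |g_i''(v)|\lesssim g_i(v)/v^2.$$
The same bounds hold for $\sum_ig_i$, whose inverse is $u(s)=\mathbb P(S^c>s)$. It follows that $-u'\asymp u/s$ and $|u''|\lesssim u/s^2$. Since $\psi_i=g_i\circ u$, for large $s$ we obtain
$$h(s)\asymp u(s)/s,\qquad \psi_i'(s)\asymp\psi_i(s)/s,\qquad|\psi_i''(s)|\lesssim\psi_i(s)/s^2.\tag{A.1}$$
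In particular, when $s$ doubles, $1/u$ and each $\psi_i$ grow by a factor that is bounded, and bounded away from one. Put
$$u_k=u(2^k),\qquad r_k=2^k-\max_i\psi_i(2^k),\qquad\ell_k=r_ku_k.$$
Then $r_k$ increases to infinity, $r_k\le2^k$, $r_{k+1}\asymp r_k$ and $\ell_{k+1}\asymp\ell_k$.

Fix $\eta\in(0,1]$, depending only on $n$ and $K$, so small that every split satisfies
$$b'(s)\le\tfrac12\quad\text{whenever } b(s)\le\eta s.$$
Let $\nu(j)$ be the least $k>j$ with $r_k>\eta2^j$.

For large $j$, $A>2^j$ implies $S^c>2^j$. On $\{2^{k-1}<S^c\le2^k\}$ we have $B\le r_k$. So (1.1) gives
$$R(2^j)\le\sum_{k>j}u_{k-1}\min\{r_k,2^j\}\lesssim\sum_{j<k\le\nu(j)}\ell_k .$$
In the last step, the geometric decay of $u_k$ bounds the terms with $k\ge\nu(j)$ by a multiple of $u_{\nu(j)}2^j\le\ell_{\nu(j)}/\eta$. Consequently there are $\delta\asymp\kappa$ and a large $j_0$, with $2^{j_0}\ge t_0$, such that
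$$\sum_{j<k\le\nu(j)}\ell_k\ge\delta\qquad(j\ge j_0).\tag{A.2}$$

*Step 2: a profile joining two scales.* Let $j\ge j_0$ and $j+6\le k\le\nu(j)$. Use the split at an index $i$ maximizing $\psi_i(2^{k-1})$. On $[2^{j+1},2^{k-1}]$ it satisfies $b\le r_{k-1}\le\eta2^j$, and hence $b'\le\frac12$.

Let $V$ and $W$ be independent, with symmetric triangular densities $f_V$ on $[2^{j+1},2^{j+2}]$ and $f_W$ on $[2^{k-2},2^{k-1}]$. Put $D=b(W)-b(V)$. Since $V\le W/4$, (A.1) gives $D\asymp r_k$. Also $0<D\le r_{k-1}\le2^j$.

Exchange the $i$th coordinates of $\boldsymbol\psi(V)$ and $\boldsymbol\psi(W)$. The coordinate sums become $V+D$ and $W-D$. Let $\mu$ be the sum of the laws of the two vectors before the exchange, and $\mu'$ the sum after it, both divided by $\mathbb ED$. The corresponding profile is
$$T_{jk}(t)=\frac{\mathbb E\big[(V-t)^++(W-t)^+-(V+D-t)^+-(W-D-t)^+\big]}{\mathbb ED}.$$
The expression in brackets is a trapezoid of height $D$ on $[V,W]$. Therefore
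$$0\le T_{jk}\le1,\qquad T_{jk}=0\ \text{ outside }[2^{j+1},2^{k-1}],\qquad T_{jk}=1\ \text{ on }[2^{j+3},2^{k-3}].\tag{A.3}$$
Since $r_k\ge r_j$, its cost satisfies
$$\frac{f_V+f_W}{h\,\mathbb ED}\lesssim\frac1{\ell_j}\mathbf 1_{[2^{j+1},2^{j+2}]}+\frac1{\ell_k}\mathbf 1_{[2^{k-2},2^{k-1}]}.\tag{A.4}$$

We also need bounds on the derivatives. We have
$$T_{jk}''=(f_V-f_{V+D}+f_W-f_{W-D})/\mathbb ED.$$
Given $W$, the map $v\mapsto v+b(W)-b(v)$ moves points of the support of $V$ by at most $r_k$. Its derivative lies in $[\frac12,1]$ and differs from one by $O(r_k2^{-j})$. The density $f_V$ is bounded by $2^{-j}$ and has Lipschitz constant $4^{-j}$. A change of variables therefore shows that $f_{V+D}$ is continuous and $|f_{V+D}-f_V|\lesssim r_k4^{-j}$.

Conditioning on $V$ gives in the same way that $f_{W-D}$ is continuous and $|f_{W-D}-f_W|\lesssim r_k4^{-k}$. With (A.3), this shows that $T_{jk}$ is $C^2$ and
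$$t|T_{jk}'(t)|+t^2|T_{jk}''(t)|\lesssim1\qquad(t>0).\tag{A.5}$$

*Step 3: a random chain of scales.* Put $L_k=\sum_{j_0<l\le k}\ell_l$, and let $\Theta$ be uniform on $(0,\delta)$. Call $k>j_0$ *marked* if $(L_{k-1},L_k]$ meets $\Theta+\delta\mathbb Z$. This has probability
$$\pi_k=\min\{1,\ell_k/\delta\}.$$
By (A.2), every interval $(j,\nu(j)]$ with $j\ge j_0$ contains a marked integer. So consecutive marked integers $j<k$ satisfy $k\le\nu(j)$, and the first marked integer $k^*$ is at most $\nu(j_0)$.

Let $\tau$ be the sum of the $T_{jk}$ over consecutive marked pairs with $k\ge j+6$. The summands have disjoint supports. The mean $T=\mathbb E\tau$ is a locally finite non-negative combination of the $T_{jk}$. Each marked integer belongs to at most two pairs, so by (A.4) $T$ is a profile with cost
$$\lesssim\sum_{k>j_0}\frac{\pi_k}{\ell_k}\mathbf 1_{[2^{k-2},2^{k+2}]}\lesssim\frac1\delta .$$

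Write $\chi_k(t)=\chi(2^{-k}t)$ and $J_k=[2^{k-1},2^{k+1}]$, and put $\xi=\chi_{k^*-1}-\tau$. By (A.3) and (A.5), the random function $\xi$ has the following properties, for $k>j_0$.

- $0\le\xi\le1$, and $t|\xi'|+t^2|\xi''|\lesssim1$.
- If $k$ is marked, then $\xi=1$ on $J_k$.
- If no integer within distance three of $k$ is marked, then $\xi=0$ on $J_k$.

Since $\pi_{k+1}\asymp\pi_k$, the $C^2$ function $\Xi=\mathbb E\xi$ satisfies
$$\Xi\ge\pi_k,\qquad\Xi+t|\Xi'|+t^2|\Xi''|\lesssim\pi_k\qquad\text{on }J_k,\ k>j_0.\tag{A.6}$$

*Step 4: filling the gaps.* For $k>j_0$, define
$$\phi_k=\big(\chi_k(1-\chi_{k+1})\,\Xi/\pi_k\big)^{1/3}.$$
By (A.6), $\phi_k$ is $C^2$, vanishes outside $J_k$, and satisfies $\phi_k+t|\phi_k'|+t^2|\phi_k''|\lesssim1$.

Use the split at an index maximizing $\psi_i(2^k)$. By (A.1), on $J_k$,
$$a'\asymp1,\qquad b'\asymp r_k2^{-k},\qquad|b''|\lesssim r_k4^{-k},\qquad h\asymp u_k2^{-k}.$$
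Since $r_k\le2^k$, Lemma 3.5 applies to $\omega=\varepsilon r_k\phi_k$, for a small $\varepsilon$ depending only on $n$ and $K$. After rescaling, $\pi_k\phi_k^3$ is a profile with cost
$$\lesssim\frac{\pi_k}{r_k^3}\cdot\frac{r_k^2\,2^{-k}}{u_k2^{-k}}\,\mathbf 1_{J_k}=\frac{\pi_k}{\ell_k}\mathbf 1_{J_k}\le\frac1\delta\mathbf 1_{J_k}.$$
As $\chi_k(1-\chi_{k+1})=\chi_k-\chi_{k+1}$, summing over $k>j_0$ shows that $\chi_{j_0+1}\Xi$ is a profile with cost $\lesssim1/\delta$.

Finally, $\chi_{j_0+1}=1$ on the support of $T$. Hence
$$\Lambda:=T+\chi_{j_0+1}\Xi=\chi_{j_0+1}\,\mathbb E\chi_{k^*-1}$$
is a profile with cost $\lesssim1/\kappa$. It is smooth and non-decreasing, vanishes up to $2^{j_0}$, and equals one for large $t$. Moreover,
$$1-\Lambda=(1-\chi_{j_0+1})+\sum_{j_0<k\le\nu(j_0)}\mathbb P(k^*=k)\,\chi_{j_0+1}(1-\chi_{k-1}),$$
and each term is the cube of a non-negative smooth function. ∎

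## References

Arab, I., Lando, T. and Oliveira, P. E. (2025). Convex combinations of random variables stochastically dominate the parent for a new class of heavy tailed distributions. *Electronic Communications in Probability*, 30:1–11.

Chen, Y., Embrechts, P. and Wang, R. (2025). An unexpected stochastic dominance: Pareto distributions, dependence, and diversification. *Operations Research*, 73(3):1336–1344.

Chen, Y., Lin, L. and Wang, R. (2026). Universal Value-at-Risk superadditivity. arXiv:2606.22884.

Chen, Y. and Shneer, S. (2026). Risk aggregation and stochastic dominance for a class of heavy-tailed distributions. *ASTIN Bulletin*, 56(1):206–219.

Cheung, K. C. (2010). Characterizing a comonotonic random vector by the distribution of the sum of its components. *Insurance: Mathematics and Economics*, 47(2):130–136.

Dhaene, J. and Denuit, M. (1999). The safest dependence structure among risks. *Insurance: Mathematics and Economics*, 25(1):11–21.

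Dhaene, J., Denuit, M., Goovaerts, M. J., Kaas, R. and Vyncke, D. (2002). The concept of comonotonicity in actuarial science and finance: theory. *Insurance: Mathematics and Economics*, 31(1):3–33.

Ibragimov, R. (2009). Portfolio diversification and value at risk under thick-tailedness. *Quantitative Finance*, 9(5):565–580.

Imamura, Y. and Kato, T. (2026). A note on subadditivity of value at risks (VaRs): a new connection to comonotonicity. *Journal of Applied Probability*, 63(1):91–95.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3):333–354.

Mohammed, N. (2025). VaR at its extremes: impossibilities and conditions for one-sided random variables. arXiv:2512.07787. Numbering refers to the revised version.

Müller, A. (2025). Some remarks on the effect of risk sharing and diversification for infinite mean risks. *ASTIN Bulletin*, 55(3):747–756.

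Müller, A. (2026). Weighted universal Value-at-Risk superadditivity for discrete distributions. arXiv:2609.26398.

Puccetti, G., Rigo, P., Wang, B. and Wang, R. (2019). Centers of probability measures without the mean. *Journal of Theoretical Probability*, 32:1482–1501.

Rüschendorf, L. (2013). *Mathematical Risk Analysis*. Springer, Heidelberg.

Simons, G. (1977). An unexpected expectation. *Annals of Probability*, 5(1):157–158.

Tchen, A. H. (1980). Inequalities for distributions with given marginals. *Annals of Probability*, 8(4):814–827.

Vincent, L. (2025). Diversification and stochastic dominance: when all eggs are better put in one basket. arXiv:2507.16265.

Wang, R. and Zitikis, R. (2021). An axiomatic foundation for the expected shortfall. *Management Science*, 67(3):1413–1429.
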